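# Can the kernel predictor beat kriging? Exact asymptotic errors in generalized linear geostatistical models of Matérn type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider exponential-family responses, observed at random locations in a bounded region and driven through a smooth link by a stationary Gaussian process with a power-law spectral tail. Under regularity and growth conditions, we find the exact asymptotic value of the smallest mean integrated squared error with which the mean surface can be predicted on an interior region. This value is attained by a kernel predictor whose kernel and bandwidth are chosen by local leave-one-out cross-validation, with no knowledge of the covariance, the link or the response distribution. Kriging with the true covariance attains it if and only if the link stabilizes the variance. For Poisson log-linear data in the plane, with an exponential covariance of sill $\sigma^2$, the asymptotic efficiency of kriging is $e^{-\sigma^2/9}$.

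**Keywords:** cross-validation; infill asymptotics; kernel method; kriging; variance-stabilizing link.

**AMS Subject Classification:** 62G08; 62G20; 62M30.

## 1. Introduction

Spatial data often come as counts or proportions. In the generalized linear geostatistical models (GLGM) of [5], such data are conditionally independent given a Gaussian process, and one wishes to recover the surface of their conditional means. The posterior mean is optimal, but it needs the whole model and is usually computed by simulation. Kriging needs the first two moments. The kernel predictor studied by Menezes, Ferreira and García-Soidán [12] needs only a kernel and a bandwidth.

Table 1 of [12] reports smaller absolute errors for the kernel predictor than for ordinary kriging on Poisson and binomial data. The theory in that paper concerns smooth covariances without a nugget, and does not cover these models. Moreover, a kernel predictor with a fixed bandwidth is linear, so it cannot improve in mean square on kriging with the true covariance. A bandwidth chosen from the responses, however, makes it nonlinear. We therefore ask: *can cross-validation alone make the kernel predictor better than kriging in large samples, and how close can it come to the posterior mean?*

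Under the hypotheses of Section 2, it matches the posterior mean to first order, provided that cross-validation is local and selects the kernel as well as the bandwidth. Kriging loses an explicit constant factor, which can be arbitrarily large. The reason is that the right amount of smoothing at a point depends on the Fisher information at the local level of the latent process. Kriging weights do not depend on that level, whereas local cross-validation responds to it.

For Gaussian data, the exact asymptotic kriging error on an infinite one-dimensional lattice is given in [16, Chapter 3]. Random designs with noise variance proportional to the sample size are treated in [11]. The resemblance of splines and kriging to kernel smoothers is well known [10, 15]. For non-Gaussian responses, posterior contraction theory gives orders of convergence without constants (e.g. [17]), and Poisson kriging has been assessed by simulation [4, 7]. Bevilacqua and Araya [1] recently showed that kriging is asymptotically as good as the conditional mean for sufficiently regular transformations of Gaussian fields. Our results determine when this remains true under exponential-family sampling of the transformed field. To our knowledge, neither the exact optimal error in a spatial GLGM nor a model-free predictor attaining it has been obtained before.

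Several of the ideas have precedents. Level-dependent smoothing appears in asymptotic filtering in time [13, 14], and variance stabilization in the asymptotic equivalence theory of [8]. Our lower bound is a weighted Bayesian Cramér–Rao argument in the manner of [2, 6]. That cross-validation tracks the best kernel smoother goes back to [9], and to [18] for local bandwidths. Here the comparison is with all predictors.

The hypotheses are listed in Section 2. Section 3 contains the three theorems, and Section 4 applies them to particular models. Three auxiliary statements are proved in Appendix A.

## 2. Hypotheses

We begin with the latent process. Fix $d\ge1$ and $\nu>0$, and put
$$r=\lfloor\nu\rfloor,\qquad \theta=\frac{2\nu}{2\nu+d}.$$

**(H1)** $S$ is a centred stationary Gaussian process on $\mathbb R^d$, with variance $\sigma^2$ and covariance $C(z)=\int e^{i\omega\cdot z}\varphi(\omega)\,d\omega$. As $|\omega|\to\infty$, $\varphi(\omega)/\varphi_0(\omega)\to1$, where $\varphi_0$ is even, positive and continuous on $\mathbb R^d\setminus\{0\}$ and homogeneous of degree $-d-2\nu$.

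This covers every Matérn covariance, with or without geometric anisotropy. The exponential covariance has $\nu=1/2$. We take a continuous version of $S$ and write $S_0$ for an $N(0,\sigma^2)$ variable.

Next comes the design.

**(H2)** The locations $X_1,\dots,X_n$ are i.i.d. and independent of $S$. They have a density $f$ on a bounded open set $D$, where $f$ is bounded, positive and of class $C^r$. Predictions are made on a compact set $D_0\subset D$ of positive volume.

The last two hypotheses concern the responses.

**(H3)** Given $S$ and the locations, $Z_1,\dots,Z_n$ are independent, and $Z_i$ has density $p(\cdot\mid S(X_i))$ with respect to a fixed $\sigma$-finite measure. The mean $g(s)$ of $p(\cdot\mid s)$ is nonconstant and of class $C^{r+2}$, and the variance $v(s)$ is continuous. For some $c_0>0$, the derivatives of $g$ up to order $r+2$ are $O(e^{c_0|s|})$, and for each $j$ the $j$th absolute moment of $p(\cdot\mid s)$ is $O(e^{jc_0|s|})$.

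**(H4)** Each $p(z\mid\cdot)$ is of class $C^1$. Outside a discrete set of values of $s$, one has $v(s)>0$ and
$$\partial_s\,p(z\mid s)=\frac{g'(s)}{v(s)}\,(z-g(s))\,p(z\mid s).$$
The Fisher information $I=g'^2/v$ extends to a continuous function that is $O(e^{c_0|s|})$.

The identity in H4 is the score equation of an exponential family with inverse link $g$. The link is *variance-stabilizing* if $I$ is constant. The Gaussian, Poisson log-linear and binomial logistic models all satisfy H3–H4.

## 3. Main results

The target is $M(x)=g(S(x))$. A predictor $\hat M$ is any measurable function of $x$ and the data, and its error is
$$\mathrm{MISE}(\hat M)=\mathrm E\int_{D_0}(\hat M(x)-M(x))^2f(x)\,dx .$$
Predicting a new response at $x$ instead would add the same constant $\mathrm E\,v(S_0)$ to the pointwise error of every predictor.

Let $\delta=n^{-1/(2\nu+d)}$, so that $\delta^{-2\nu}=n\delta^d=n^\theta$. Define $\kappa=\int(\varphi_0^{-1}+(2\pi)^d)^{-1}d\omega$. By homogeneity,
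$$\int\frac{d\omega}{(a\varphi_0(\omega))^{-1}+(2\pi)^d/b}=\kappa\,a^{1-\theta}b^{\theta},\qquad a,b>0.\tag{1}$$
The two constants to be compared are
$$R_{\rm opt}=\kappa\;\mathrm E\!\left[|g'(S_0)|^{2-2\theta}v(S_0)^\theta\right]\int_{D_0}f^{1-\theta},$$
$$R_{\rm kr}=\kappa\,\big(\mathrm E\,g'(S_0)^2\big)^{1-\theta}\big(\mathrm E\,v(S_0)\big)^\theta\int_{D_0}f^{1-\theta}.$$

We first bound the error of every predictor, including those that know the model.

**Theorem 3.1.** *Under H1–H4, every sequence of predictors satisfies*
$$\liminf_{n\to\infty}\,n^\theta\,\mathrm{MISE}(\hat M)\ge R_{\rm opt}.$$
*This remains true if the limit in H1 is weakened to $\liminf\varphi/\varphi_0\ge1$.*

**Proof.** By Fatou's lemma, it suffices to prove the corresponding bound at a fixed $x\in D_0$.

Take a real even $\psi\in C_c^\infty(\mathbb R^d\setminus\{0\})$ with $\int\psi=1$, and put
$$u(y)=\int e^{i\omega\cdot(y-x)/\delta}\,\psi(\omega)\,d\omega,$$
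so that $u(x)=1$. For large $n$, the spectral representation gives a variable $\xi$ in the closed linear span of $S$ with $\mathrm{Cov}(\xi,S(y))=u(y)$ for all $y$, and
$$\mathrm{Var}\,\xi=\int\frac{\delta^{2d}\psi(\delta\omega)^2}{\varphi(\omega)}\,d\omega\le(1+o(1))\,n^\theta\int\frac{\psi^2}{\varphi_0}.$$
Let $\zeta_i=(Z_i-M(X_i))\,(g'/v)(S(X_i))$. Given $S$ and the locations, the $\zeta_i$ are independent and centred, with variances $I(S(X_i))$. For $\chi\in C_c^1(\mathbb R)$, set
$$T=\chi(S(x))\Big(\xi-\sum_iu(X_i)\zeta_i\Big)-\chi'(S(x)).$$
We claim that, for bounded $\hat M$,
$$\mathrm E[(M(x)-\hat M(x))\,T]=\mathrm E[\chi(S_0)g'(S_0)].\tag{2}$$

To check this, condition on the locations and put $X_0=x$. The vector $(S(X_i))_{i=0}^n$ is almost surely nondegenerate, since $\varphi>0$ on an open set. Consider
$$\Phi(s_0,\dots,s_n)=\chi(s_0)\int(g(s_0)-\hat M(x))\prod_{i=1}^np(z_i\mid s_i)\,dz,$$
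where $dz$ is the product dominating measure. For almost all $s$ we have $\int|\partial_sp(z\mid s)|\,dz\le I(s)^{1/2}$. By Fubini's theorem, $\Phi$ is therefore locally Lipschitz and can be differentiated under the integral almost everywhere, with exponentially bounded derivatives. Gaussian integration by parts gives $\mathrm E[\xi\Phi]=\sum_{i=0}^nu(X_i)\,\mathrm E[\partial_i\Phi]$, which rearranges to (2).

Next,
$$\mathrm ET^2=\mathrm E\big(\chi(S(x))\xi-\chi'(S(x))\big)^2+n\int_D u(y)^2\,\mathrm E\big[\chi(S(x))^2I(S(y))\big]f(y)\,dy .$$
The variable $\xi-S(x)/\sigma^2$ is independent of $S(x)$, so the first term equals $\mathrm E\chi(S_0)^2\,\mathrm{Var}\,\xi+O(1)$. In the second, substitute $y=x+\delta z$ and use dominated convergence and Plancherel's identity. This gives
$$\limsup n^{-\theta}\,\mathrm ET^2\le\mathrm E[\chi(S_0)^2J_\psi(S_0)],\qquad J_\psi(s)=\int\psi^2\big(\varphi_0^{-1}+(2\pi)^df(x)I(s)\big)\,d\omega.\tag{3}$$
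By the Cauchy–Schwarz inequality, approximation of its extremizer and (1),
$$\inf_\psi J_\psi(s)=(f(x)I(s))^\theta/\kappa .$$

We now let $\psi$ depend on the level of $S(x)$. Fix $\varepsilon,a>0$. Since $I$ is continuous, there are finitely many disjoint open intervals $O_j$, whose union is $[-a,a]$ up to a finite set, and functions $\psi_j$ such that
$$J_{\psi_j}\le(f(x)I)^\theta/\kappa+\varepsilon\quad\text{on }O_j.$$
Take $\chi_j\in C^1_c(O_j)$, form the corresponding $T_j$, and let $T=\sum_jT_j$. Then $T_jT_l=0$ for $j\ne l$, and $T=0$ when $|S(x)|>a$. If $\tilde M$ is the projection of $\hat M$ onto the interval $g([-a,a])$, it follows that
$$n^\theta(M(x)-\hat M(x))^2\ge2(M(x)-\tilde M(x))\,T-n^{-\theta}T^2 .$$
Hence (2) and (3) yield
$$\liminf n^\theta\,\mathrm E(M(x)-\hat M(x))^2\ge\sum_j\mathrm E\big[(2\chi_jg'-\chi_j^2J_{\psi_j})(S_0)\big].$$
Letting $\chi_j\to g'/J_{\psi_j}$ in $L^2(O_j)$, we obtain the lower bound
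$$\mathrm E\left[\frac{g'(S_0)^2\,\mathbf 1\{|S_0|\le a\}}{(f(x)I(S_0))^\theta/\kappa+\varepsilon}\right].$$
As $a\uparrow\infty$ and $\varepsilon\downarrow0$, this increases to $\kappa f(x)^{-\theta}\,\mathrm E[|g'(S_0)|^{2-2\theta}v(S_0)^\theta]$. □

We turn to the kernel predictor. A *kernel* is a bounded measurable function $K$, possibly signed, supported in the unit ball and with $\int K=1$. We say that it has *order $r$* if $\int z^\gamma K(z)\,dz=0$ for $1\le|\gamma|\le r$. With $\ell=\lceil\log n\rceil$, let
$$\hat Z(x;K,h)=\frac{\sum_iW_iZ_i}{\max\{\sum_iW_i,\ nh^d/\ell\}},\qquad W_i=K\Big(\frac{X_i-x}{h}\Big).\tag{4}$$
This is the predictor of [12], with a floor under the denominator so that it is always defined. Let $\hat Z^{-i}$ be the same expression with the $i$th term deleted from both sums.

Fix a finite or infinite list of kernels $\mathcal K=(K_1,K_2,\dots)$. The candidates $\lambda=(K_j,h)$ are the pairs with
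$$j\le\ell,\qquad\|K_j\|_\infty\le\ell,\qquad h\in\{e^{-m/\ell}:m=0,1,\dots\}\cap[n^{-1/d},1].$$
Divide $D_0$ into cells $Q$ by a cubic grid of side $1/\ell$. For $x\in Q$, define
$$\hat Z_{\rm cv}(x)=\hat Z(x;\hat\lambda_Q),\qquad\hat\lambda_Q=\operatorname*{argmin}_\lambda\sum_{X_i\in Q}\big(Z_i-\hat Z^{-i}(X_i;\lambda)\big)^2,\tag{5}$$
with ties broken in a fixed order.

One list will serve for all models. Let $\mathcal K^*$ enumerate the kernels proportional to $P(z)(1-|z|^2)_+$, where $P$ is a polynomial with rational coefficients. The choice $P=1$ gives the Epanechnikov kernel.

For a kernel of order $r$, the transform $\hat K(\omega)=\int e^{i\omega\cdot z}K(z)\,dz$ satisfies
$$|1-\hat K(\omega)|\le c\min(1,|\omega|^{r+1}).\tag{6}$$
Since $r+1>\nu$, the following quantities are finite:
$$B(K)=\int|1-\hat K|^2\varphi_0,\qquad V(K)=\int K^2,\qquad\kappa(K)=\Big(\frac{B(K)}{1-\theta}\Big)^{1-\theta}\Big(\frac{V(K)}\theta\Big)^\theta .$$
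Elementary minimization gives
$$\inf_{t>0}\big(t^{2\nu}B(K)\,a+t^{-d}V(K)\,b\big)=\kappa(K)\,a^{1-\theta}b^\theta,\qquad a,b\ge0.\tag{7}$$

**Theorem 3.2.** *Assume H1–H4. If $\mathcal K$ contains a kernel $K$ of order $r$, then*
$$\limsup_{n\to\infty}\,n^\theta\,\mathrm{MISE}(\hat Z_{\rm cv})\le\frac{\kappa(K)}{\kappa}\,R_{\rm opt}.\tag{8}$$
*If $\mathcal K=\mathcal K^*$ and $\hat M_{\rm opt}(x)$ denotes the conditional expectation of $M(x)$ given the data, then*
$$\lim n^\theta\,\mathrm{MISE}(\hat Z_{\rm cv})=\lim n^\theta\,\mathrm{MISE}(\hat M_{\rm opt})=R_{\rm opt},$$
*and $\mathrm E\int_{D_0}(\hat Z_{\rm cv}-\hat M_{\rm opt})^2f=o(n^{-\theta})$.*

**Proof.** Write $\mathrm E_S$ for expectation given $S$. The following statements are proved in Appendix A.

**(a)** For all $\varepsilon,\eta>0$,
$$\mathrm{MISE}(\hat Z_{\rm cv})\le(1+\varepsilon)\sum_Q\mathrm E\Big[\min_\lambda\int_Q\mathrm E_S\big(\hat Z(x;\lambda)-M(x)\big)^2f(x)\,dx\Big]+O(n^{\eta-1}).$$

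**(b)** Let $K$ have order $r$, let $h/\delta\to t\in(0,\infty)$, and put
$$m_t(x,s)=t^{2\nu}B(K)g'(s)^2+t^{-d}V(K)v(s)/f(x).$$
Then
$$n^\theta\,\mathrm E\big[\chi(S(x'))\big(\hat Z(x;K,h)-M(x)\big)^2\big]=\mathrm E[\chi(S_0)\,m_t(x,S_0)]+o(1),$$
uniformly over measurable $\chi:\mathbb R\to[0,1]$ and over $x,x'\in D_0$ with $|x-x'|\le\sqrt d/\ell$.

**(c)** The infimum of $\kappa(K)$ over the members of $\mathcal K^*$ of order $r$ is $\kappa$.

Fix a finite set $\mathcal T\subset(0,\infty)$. For large $n$ and each $t\in\mathcal T$, there is a candidate $(K,h_t)$ with $h_t/\delta\to t$. Choose a point $x_Q$ in each cell. Bound the minimum in (a) by its value at $(K,h_t)$, where $t\in\mathcal T$ minimizes $m_t(x_Q,S(x_Q))$.

For each $t$, apply (b) with $x'=x_Q$ and with $\chi$ the indicator of the levels at which $t$ is chosen. Since $\theta<1$ and $1/f$ is uniformly continuous on $D_0$, we get
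$$\limsup n^\theta\,\mathrm{MISE}(\hat Z_{\rm cv})\le\int_{D_0}\mathrm E\Big[\min_{t\in\mathcal T}m_t(x,S_0)\Big]f(x)\,dx .$$
Let $\mathcal T$ increase to a dense set. Dominated convergence and (7) give (8).

For $\mathcal K^*$, the two limits follow from (8), (c), Theorem 3.1 and the optimality of $\hat M_{\rm opt}$. By orthogonality, the last quantity in the theorem equals $\mathrm{MISE}(\hat Z_{\rm cv})-\mathrm{MISE}(\hat M_{\rm opt})$. □

Finally, consider kriging with the true second-order structure of the responses. Given the locations, simple kriging is the best affine predictor of $M(x)$. Ordinary kriging is the best linear predictor whose weights add up to one.

**Theorem 3.3.** *Under H1–H4, both simple and ordinary kriging satisfy*
$$\lim_{n\to\infty} n^\theta\,\mathrm{MISE}(\hat M_{\rm kr})=R_{\rm kr}.$$
*Moreover, $R_{\rm opt}\le R_{\rm kr}$, with equality if and only if the link is variance-stabilizing.*

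**Proof.** For the upper bound, take a kernel of order $r$ and $h=t\delta$. Modify (4) to equal $Z_1$ whenever the floor is active. By the first step in Section A.2, this changes its error by $o(n^{-\theta})$, uniformly on $D_0$. The weights now add up to one, so the error of this predictor bounds that of both kriging predictors.

Apply (b) with $\chi=1$, and optimize over $t$ and $K$ by (7) and (c). For each $x\in D_0$,
$$\limsup n^\theta\,\mathrm E(\hat M_{\rm kr}(x)-M(x))^2\le\kappa f(x)^{-\theta}\big(\mathrm E\,g'(S_0)^2\big)^{1-\theta}\big(\mathrm E\,v(S_0)\big)^\theta .$$
The uniformity in (b) provides a dominating constant, so this bound can be integrated.

For the lower bound, let $C_M$ be the covariance of $M$ and let $\tau^2=\mathrm E\,v(S_0)$. Given the locations,
$$\mathrm{Cov}(Z_i,Z_j)=C_M(X_i-X_j)+\tau^2\mathbf 1\{i=j\},\qquad\mathrm{Cov}(Z_i,M(x))=C_M(X_i-x).$$
If $a_j$ are the coefficients of $g(\sigma\,\cdot)$ in the orthonormal Hermite basis, then
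$$C_M=\sum_{j\ge1}a_j^2\,(C/\sigma^2)^j,\qquad\sum_{j\ge1}ja_j^2=\sigma^2\,\mathrm E\,g'(S_0)^2 .$$
Thus $M$ has spectral density $\varphi_M=\sum_{j\geq1}a_j^2q^{*j}$, where $q=\varphi/\sigma^2$ is a probability density.

In the convolution $q^{*j}(\omega)$, keep the $j$ regions where all but one of the summands have norm at most $b$. These regions are disjoint for $|\omega|>jb$. By H1, each contributes $(1+o(1))\,q(\omega)\big(\int_{|y|\le b}q\big)^{j-1}$ as $|\omega|\to\infty$. Letting $b\to\infty$ gives $\liminf q^{*j}/q\ge j$, and therefore
$$\liminf_{|\omega|\to\infty}\varphi_M(\omega)/\varphi_0(\omega)\ge\mathrm E\,g'(S_0)^2.$$

The error of an affine predictor depends only on the first two moments. It is thus the same as in the Gaussian model with mean $\mathrm E\,g(S_0)$, latent spectral density $\varphi_M$ and noise variance $\tau^2$. Apply the last sentence of Theorem 3.1 to that model, with $\mathrm E[g'(S_0)^2]\,\varphi_0$ in place of $\varphi_0$. By (1), the resulting lower bound is $R_{\rm kr}$.

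The inequality $R_{\rm opt}\le R_{\rm kr}$ is Hölder's. Equality holds exactly when $g'^2$ and $v$ are proportional almost everywhere, that is, when $I$ is constant. □

**Remark 1.** Where $I(S(x))>0$, minimizing $m_t$ gives a bandwidth proportional to
$$\big(nf(x)I(S(x))\big)^{-1/(2\nu+d)}.$$
Kriging accounts for $f(x)$ but not for $I(S(x))$. The same is true of the Monte Carlo local bandwidth of [12] when its model parameters are held fixed, since it then ignores the responses.

**Remark 2.** Criterion (5) uses squared errors, whereas [12] uses absolute errors. For a Bernoulli response with mean $m$ and a prediction $u\in[0,1]$, the expected absolute error is $m+(1-2m)u$. This is linear in $u$, so it does not penalize the variance of a predictor.

## 4. Comparison of the predictors

### 4.1. Particular models

By Theorems 3.2 and 3.3, $R_{\rm opt}/R_{\rm kr}$ is the asymptotic efficiency of kriging, relative both to the posterior mean and to $\hat Z_{\rm cv}$ with the list $\mathcal K^*$. It does not depend on the design density, the range or the anisotropy. Table 1 gives its value in five models.

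**Table 1.** Asymptotic efficiency of kriging under H1–H2. Here $\alpha$ is an intercept and $w(s)=e^{\alpha+s}/(1+e^{\alpha+s})^2$.

| Response | Mean $g(s)$ | $I(s)$ | $R_{\rm opt}/R_{\rm kr}$ |
|---|---|---|---|
| Gaussian | $\alpha+s$ | constant | $1$ |
| Gamma, fixed shape | $e^{\alpha+s}$ | constant | $1$ |
| Poisson, chi-squared intensity | $s^2$ | $4$ | $1$ |
| Poisson, log-linear | $e^{\alpha+s}$ | $e^{\alpha+s}$ | $e^{-\theta(1-\theta)\sigma^2/2}$ |
| Binomial, logistic | $\dfrac{Ne^{\alpha+s}}{1+e^{\alpha+s}}$ | $Nw(s)$ | $\dfrac{\mathrm E\,w(S_0)^{2-\theta}}{(\mathrm E\,w(S_0)^2)^{1-\theta}(\mathrm E\,w(S_0))^\theta}<1$ |

The Poisson log-linear entry follows from $\mathrm Ee^{tS_0}=e^{t^2\sigma^2/2}$ and the identity $(2-\theta)^2-4(1-\theta)-\theta=-\theta(1-\theta)$. It tends to zero as $\sigma\to\infty$. In contrast, kriging of untransformed gamma data is asymptotically optimal for every $\sigma$, although the mean surface is the same lognormal process.

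### 4.2. The Epanechnikov kernel

Selection of the bandwidth alone can already be enough to beat kriging.

**Corollary 4.1.** *Consider the Poisson log-linear model in the plane, with an isotropic exponential covariance and a design satisfying H2. Let $\mathcal K$ consist of the Epanechnikov kernel only. Then*
$$\limsup_{n\to\infty}\frac{\mathrm{MISE}(\hat Z_{\rm cv})}{\mathrm{MISE}(\hat M_{\rm kr})}\le1.037\,e^{-\sigma^2/9},$$
*which is smaller than one whenever $\sigma^2\ge1/3$.*

**Proof.** Here $\theta=1/3$, so $R_{\rm opt}/R_{\rm kr}=e^{-\sigma^2/9}$. The ratio $\kappa(K)/\kappa$ is unchanged when $\varphi_0$ is multiplied by a constant, so we may take $\varphi_0=1/(4\pi|\omega|^3)$. Then $\kappa=\pi^{2/3}/(3\sqrt3)$ and $\int(1-\cos\omega\cdot z)\varphi_0\,d\omega=|z|/2$.

Let $U,U'$ be independent with density $K(z)=\frac2\pi(1-|z|^2)_+$. Since $(1-\hat K)^2=2(1-\hat K)-(1-\hat K^2)$,
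$$B(K)=\mathrm E|U|-\tfrac12\mathrm E|U-U'|.$$
We have $\mathrm E|U|=8/15$ and $V(K)=4/(3\pi)$. The first coordinate $U_1$ has density $\frac8{3\pi}(1-t^2)^{3/2}$, so isotropy and integration by parts give
$$\mathrm E|U-U'|=\frac\pi2\,\mathrm E|U_1-U_1'|=\frac\pi2\cdot\frac45\Big(\frac8{3\pi}\Big)^2\int_{-1}^1(1-t^2)^4dt=\frac{32768}{14175\,\pi}.$$
Thus $B(K)=0.16541\ldots$ and
$$(\kappa(K)/\kappa)^3=729\sqrt3\,B(K)^2/\pi^3=1.1143\ldots<1.037^3.$$
Now apply (8) and Theorem 3.3, and note that $e^{1/27}>1.037$. □

The Poisson experiment in [12] uses this covariance and kernel with $\sigma=0.6$, just above the threshold. For $\sigma=1.5$ the bound is below $0.81$.

**Remark 3.** These are first-order limits, and we make no claim about the sample size $n=100$ used in [12]. Kriging with estimated parameters is nonlinear, and we have not determined its exact error. Theorem 3.1 does apply to it, so it cannot do asymptotically better than $\hat Z_{\rm cv}$ with the list $\mathcal K^*$.

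## Appendix A. Proofs of the auxiliary statements

### A.1. The cross-validation bound (a)

We argue conditionally on $S$, so that the pairs $(X_i,Z_i)$ are i.i.d. Fix a cell $Q$ and a candidate $\lambda=(K,h)$, and put $k=nh^d\ge1$. Let $e=\hat Z-M$. Let $e_i$ and $e_{ij}$ be the same error function with pair $i$, or pairs $i$ and $j$, deleted. With $\epsilon_i=Z_i-M(X_i)$, define
$$A=\sum_{X_i\in Q}e_i(X_i)^2,\qquad G=\sum_{X_i\in Q}\epsilon_ie_i(X_i),\qquad L=n\int_Qe^2f,$$
$$\rho=\mathrm E_SA=n\int_Q\mathrm E_Se_1^2\,f .$$
Up to a term free of $\lambda$, the criterion in (5) equals $A-2G$.

Fix $\eta>0$ and put $\Gamma=n^\eta\exp(c_0\sup_D|S|)$. By Fernique's theorem, $\mathrm E\Gamma^m=O(n^{m\eta})$ for every $m$. Write $a\lesssim b$ when $a\le c\,\Gamma^mb$, where $m$ is an absolute constant and $c$ is nonrandom and independent of $n$, $Q$ and $\lambda$. This notation absorbs powers of $\ell$. We shall prove that
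$$\mathrm E_S\big[(A-\rho)^2+(L-\rho)^2+G^2\big]\lesssim\rho+1.\tag{9}$$

*Stability.* Consider the event that all $|Z_i|\le\Gamma$ and that every cube in a fixed grid of side $h$ contains at most $n^\eta k$ locations. Only $O(n)$ of these cubes meet $D$. By H3, Markov's inequality and the binomial tail bound, the complement has conditional probability $O(n^{-j})$ for every $j$, with nonrandom constants. Each variable whose expectation is taken below has conditional $L^2$ norm bounded by a constant times a fixed power of $n\Gamma$. The complement therefore contributes $\lesssim n^{-2}$ to each expectation, and we make the pointwise estimates on the event itself.

On this event, each ball of radius $h$ contains $\lesssim k$ locations. For any subsample, the numerator of (4) is $\lesssim k$ in absolute value, and the denominator is at least $k/\ell$. Hence all the error functions are $\lesssim1$ in absolute value. Deleting pair $j$ changes any of them, at $x$, by $\lesssim k^{-1}\mathbf 1\{|x-X_j|\le h\}$. In particular,
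$$\mathrm E_S(e(x)-e_1(x))^2+\mathrm E_S(e_1(x)-e_{12}(x))^2\lesssim h^d/k^2+n^{-2}\lesssim1/n .$$
It follows that
$$\big|(\mathrm E_SL)^{1/2}-\rho^{1/2}\big|\lesssim1,\qquad n\int_Q\mathrm E_Se_{12}^2\,f\lesssim\rho+1.\tag{10}$$

*The terms $A$ and $L$.* We use the Efron–Stein inequality [3, Theorem 3.1]: if $Y$ is a square-integrable function of independent variables and $Y^{(j)}$ does not depend on the $j$th of them, then $\mathrm{Var}\,Y\le\sum_j\mathrm E(Y-Y^{(j)})^2$.

Let $A^{(j)}=\sum_{i\ne j,\,X_i\in Q}e_{ij}(X_i)^2$. Use $|a^2-b^2|\le|a-b|(|a|+|b|)$, followed by the Cauchy–Schwarz inequality over the $\lesssim k$ neighbours of $X_j$. This gives
$$(A-A^{(j)})^2\lesssim\mathbf 1_Q(X_j)\,e_j(X_j)^2+\frac1k\sum_{i\ne j,\ X_i\in Q}\mathbf 1\{|X_i-X_j|\le h\}\big(e_i(X_i)^2+e_{ij}(X_i)^2\big).$$
Sum over $j$. The terms containing $e_j$ and $e_i$ add up to $\lesssim A$. Since $X_j$ is independent of $(X_i,e_{ij})$, the remaining terms have total expectation $\lesssim k^{-1}nh^d\,\mathrm E_SA^{(1)}$, which is $\lesssim\rho+1$ by (10). This proves the bound for $A$ in (9).

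Likewise, with $L^{(j)}=n\int_Qe_j^2f$,
$$(L-L^{(j)})^2\lesssim\frac nk\int_Q\mathbf 1\{|x-X_j|\le h\}\,(e(x)^2+e_j(x)^2)f(x)\,dx .$$
Summing in the same way gives $\mathrm{Var}(L\mid S)\lesssim\mathrm E_SL+\rho+1$. Together with (10), this proves the bound for $L$.

*The term $G$.* Condition also on the locations, and put $v_i=v(S(X_i))$. We can write $\mathbf 1_Q(X_i)e_i(X_i)=b_i+\sum_{j\ne i}w_{ij}\epsilon_j$ with fixed coefficients. The conditional second moment of $G$ is
$$\sum_iv_ib_i^2+\sum_{i\ne j}v_iv_j(w_{ij}^2+w_{ij}w_{ji})\le2\sum_iv_i\Big(b_i^2+\sum_{j\ne i}w_{ij}^2v_j\Big).$$
As $v_i\lesssim1$, we obtain $\mathrm E_SG^2\lesssim\rho$, which completes (9).

*Selection.* Let
$$\Xi=\sum_\lambda\frac{(A-\rho)^2+(L-\rho)^2+G^2}{\rho+1}.$$
There are $O(\ell^3)$ candidates, so $\mathrm E_S\Xi\lesssim1$. For all $\lambda$ simultaneously, each of $|A-\rho|$, $|L-\rho|$ and $|G|$ is at most $\varepsilon(\rho+1)+\Xi/\varepsilon$. Since $\hat\lambda_Q$ minimizes $A-2G$,
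$$(1-3\varepsilon)\rho(\hat\lambda_Q)\le(1+3\varepsilon)\min_\lambda\rho(\lambda)+6(\varepsilon+\Xi/\varepsilon).$$
For $\varepsilon\le1/6$, this yields
$$L(\hat\lambda_Q)\le(1+c\varepsilon)\min_\lambda\rho(\lambda)+c(1+\Xi/\varepsilon)$$
with an absolute constant $c$. By (10), $\rho-(1+\varepsilon)\mathrm E_SL\lesssim1/\varepsilon$ for every $\lambda$. Take expectations, add over the $O(\ell^d)$ cells and divide by $n$. As $\varepsilon$ and $\eta$ are arbitrary, (a) follows. □

### A.2. The local expansion (b)

All estimates below are uniform in $x$, $x'$ and $\chi$.

*The denominator.* Now $k=nh^d\sim t^dn^\theta$. Put
$$\hat f=k^{-1}\sum_iW_i,\qquad N=k^{-1}\sum_iW_i(Z_i-M(x)).$$
We have $\mathrm E\hat f\to f(x)$, and Bernstein's inequality gives
$$\mathrm P(|\hat f-\mathrm E\hat f|>k^{-1/4})\le2e^{-c\sqrt k}.$$
Outside this event, the floor in (4) is inactive for large $n$, and the prediction error is $N/\hat f$. The event itself contributes negligibly, because $N$ and the prediction error have polynomially bounded fourth moments. It thus suffices to evaluate $f(x)^{-2}\,\mathrm E[\chi(S(x'))N^2]$.

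Given $S$, the variable $N$ is a sum of i.i.d. terms, so
$$\mathrm E_SN^2=\Big(1-\frac1n\Big)b^2+\frac1k\int K(z)^2f(x+hz)\big[v(S(x+hz))+(M(x+hz)-M(x))^2\big]dz,\tag{11}$$
where
$$b=\int K(z)f(x+hz)\,(M(x+hz)-M(x))\,dz .$$
By continuity and the growth bounds, the integral in (11) equals $V(K)f(x)v(S(x'))+o(1)$ in $L^1$. This gives the second term of $m_t$.

*Linearization.* Let $\Delta(u)=S(x+u)-S(x)$ and $Y=\int K(z)\Delta(hz)\,dz$. We claim that
$$b=f(x)\,g'(S(x))\,Y+o(h^\nu)\quad\text{in }L^2.\tag{12}$$
Choose a non-integer $\beta\in(0,\nu)$ so close to $\nu$ that, with $\beta'=\min(\beta,1)$,
$$\beta+\beta'>\nu,\qquad(r+2)\beta'>\nu,\qquad\text{and}\quad r+\beta'>\nu\ \text{ if }\nu\ge1.$$
Since $\int|\omega|^{2\beta}\varphi<\infty$, we can expand $e^{i\omega\cdot u}$ to degree $\lfloor\beta\rfloor$ in the spectral representation. This gives a polynomial $P$ with Gaussian coefficients and no constant term such that, in every $L^p$ with $p<\infty$,
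$$\Delta(u)-P(u)=O(|u|^\beta),\qquad\Delta(u)=O(|u|^{\beta'}),\qquad P(u)=O(|u|^{\beta'}).$$
If $\nu<1$, then H1 also gives $\Delta(u)=O(|u|^\nu)$.

Let $F(u)$ be the Taylor polynomial of degree $r$ of $f(x+u)$. Replacing $f(x+u)$ by $F(u)$ changes $b$ by $o(h^\nu)$ if $\nu<1$, and by $o(h^{r+\beta'})$ otherwise. Next, H3 gives
$$M(x+u)-M(x)=\sum_{j=1}^{r+1}\frac{g^{(j)}(S(x))}{j!}\,\Delta(u)^j+O(|u|^{(r+2)\beta'})\quad\text{in }L^2 .$$
In every $L^p$, we have $\Delta^j-P^j=O(|u|^{\beta+\beta'})$ for $j\ge2$, and $(F(u)-f(x))(\Delta-P)=O(|u|^{\beta+1})$. Consequently,
$$F(u)(M(x+u)-M(x))-f(x)g'(S(x))\Delta(u)$$
differs by $o(|u|^\nu)$ in $L^2$ from a polynomial in $u$ with no constant term and with coefficients bounded in $L^2$. Since $K$ has order $r$, this polynomial contributes $O(h^{r+1})=o(h^\nu)$ to $b$. This proves (12).

*Decoupling from the level.* The variable $Y$ is centred Gaussian, and
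$$\mathrm{Var}\,Y=\int|1-\hat K(h\omega)|^2\varphi(\omega)\,d\omega=h^{2\nu}(B(K)+o(1)).$$
Indeed, by (6), any fixed ball of frequencies contributes $O(h^{2r+2})$, and outside a large ball $\varphi/\varphi_0$ is close to one. Also by (6), for $\nu<\gamma<\min(2\nu,r+1)$,
$$|\mathrm{Cov}(Y,S(x'))|\le\int|1-\hat K(h\omega)|\,\varphi(\omega)\,d\omega\le c\,h^\gamma\int|\omega|^\gamma\varphi(\omega)\,d\omega=o(h^\nu).$$
So $Y$ differs by $o(h^\nu)$ in $L^4$ from a Gaussian variable independent of $S(x')$. Finally, $g'(S(x))-g'(S(x'))\to0$ in $L^4$. Hence (12) gives
$$\mathrm E[\chi(S(x'))\,b^2]=f(x)^2h^{2\nu}\big(B(K)\,\mathrm E[\chi(S_0)g'(S_0)^2]+o(1)\big),$$
which yields the first term of $m_t$. □

### A.3. Approximation of the best kernel (c)

Put $c_d=(2\pi)^{-d}$ and $H=\varphi_0/(\varphi_0+c_d)$. Plancherel's identity and completion of the square give
$$B(K)+V(K)=\kappa+\int(\varphi_0+c_d)\,|\hat K-H|^2,\tag{13}$$
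whatever the support of $K$. Dilating $K$ to $t^{-d}K(\cdot/t)$ multiplies $B$ by $t^{2\nu}$ and $V$ by $t^{-d}$. So $\kappa(K)$ is invariant under dilation, and (7) shows that $\kappa\le\kappa(K)\le B(K)+V(K)$.

The function $(\varphi_0+c_d)(1-H)^2$ is bounded near the origin, and $(\varphi_0+c_d)H^2$ is integrable at infinity. The integral in (13) can therefore be made arbitrarily small with a real even $\hat K\in C_c^\infty$ that equals one near the origin. The corresponding $K$ is a Schwartz function with unit integral, and all its moments of positive degree vanish.

If two functions $K,K'$ have the same moments of degrees $0$ to $r$, then
$$|\hat K(\omega)-\hat K'(\omega)|\le c\min(1,|\omega|^{r+1})\int(1+|z|)^{r+1}|K-K'|\,dz .$$
Among such functions, $B+V$ is thus continuous under convergence in both $L^2$ and this weighted $L^1$ norm. Truncate $K$ to a large ball. Restore its moments by adding $P(z)(1-|z|^2)_+$, with $P$ a small polynomial of degree at most $r$. This is possible because the Gram matrix of the monomials for this weight is nonsingular. After a dilation, we have a kernel of order $r$ with $\kappa(K)$ as close to $\kappa$ as we wish.

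The functions $P(z)(1-|z|^2)_+$ are dense in $L^2$ of the unit ball. Using the same moment correction, we may therefore take the kernel to be of this form.

Lastly, every integral $\int z^\gamma(1-|z|^2)_+\,dz$ is a rational multiple of the volume of the ball. The vanishing-moment conditions on $P$ thus form a homogeneous linear system with rational coefficients, whose rational solutions are dense among its real solutions. Normalizing a nearby rational solution gives the required member of $\mathcal K^*$. □

## References

[1] M. Bevilacqua and H. Araya, *Kriging beyond Gaussianity: fixed-domain asymptotic optimality*, arXiv:2610.24115, 2026.

[2] B.Z. Bobrovsky, E. Mayer-Wolf and M. Zakai, *Some classes of global Cramér–Rao bounds*, Ann. Statist., 15 (1987), pp. 1421–1438.

[3] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, Oxford, 2013.

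[4] V. De Oliveira, *Poisson kriging: a closer investigation*, Spatial Statistics, 7 (2014), pp. 1–20.

[5] P.J. Diggle, J.A. Tawn and R.A. Moyeed, *Model-based geostatistics*, J. Roy. Statist. Soc. Ser. C, 47 (1998), pp. 299–350.

[6] R.D. Gill and B.Y. Levit, *Applications of the van Trees inequality: a Bayesian Cramér–Rao bound*, Bernoulli, 1 (1995), pp. 59–79.

[7] P. Goovaerts and S. Gebreab, *How does Poisson kriging compare to the popular BYM model for mapping disease risks?*, Int. J. Health Geogr., 7 (2008), article 6.

[8] I. Grama and M. Nussbaum, *Asymptotic equivalence for nonparametric generalized linear models*, Probab. Theory Rel. Fields, 111 (1998), pp. 167–214.

[9] W. Härdle and J.S. Marron, *Optimal bandwidth selection in nonparametric regression function estimation*, Ann. Statist., 13 (1985), pp. 1465–1481.

[10] W. Kleiber and D.W. Nychka, *Equivalent kriging*, Spatial Statistics, 12 (2015), pp. 31–49.

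[11] L. Le Gratiet and J. Garnier, *Regularity dependence of the rate of convergence of the learning curve for Gaussian process regression*, arXiv:1210.2879, 2012.

[12] R. Menezes, C. Ferreira and P. García-Soidán, *Spatial prediction via the kernel method with cross-validation approaches for bandwidth selection*, manuscript.

[13] D.B. Nelson and D.P. Foster, *Asymptotic filtering theory for univariate ARCH models*, Econometrica, 62 (1994), pp. 1–41.

[14] J. Picard, *Nonlinear filtering of one-dimensional diffusions in the case of a high signal-to-noise ratio*, SIAM J. Appl. Math., 46 (1986), pp. 1098–1125.

[15] B.W. Silverman, *Spline smoothing: the equivalent variable kernel method*, Ann. Statist., 12 (1984), pp. 898–916.

[16] M.L. Stein, *Interpolation of Spatial Data: Some Theory for Kriging*, Springer, New York, 1999.

[17] A.W. van der Vaart and J.H. van Zanten, *Rates of contraction of posterior distributions based on Gaussian process priors*, Ann. Statist., 36 (2008), pp. 1435–1463.

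[18] P. Vieu, *Nonparametric regression: optimal local bandwidth choice*, J. Roy. Statist. Soc. Ser. B, 53 (1991), pp. 453–464.
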